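\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}_n(\mathbf F)}
\newcommand{\id}{\mathds{1}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Tails of sums with given marginals up to a factor of two,\\ and robust $\Lambda$-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which tail probabilities a sum $S$ of $n$ losses with given marginal distributions can reach at all thresholds under a single dependence structure. We introduce an explicit family of linear inequalities that the tail of every such sum satisfies, and we prove a converse. If a decreasing right-continuous function $T:\R\to[0,1]$ satisfies them, then some coupling has $\p(S>x)\ge T(x)/2$ for every $x$. The marginals are arbitrary, and the constant $1/2$ is optimal for every $n\ge3$. For identical marginals, a two-parameter subfamily suffices. For different marginals, the inequalities behind the classical dual bound can lose a factor that is unbounded in $n$. As a consequence, for right-continuous $\Lambda$, the worst-case right $\Lambda$-quantile of $S$ is determined up to a factor of two in $1-\Lambda$. The resulting formula is explicit for increasing $\Lambda$, where extremal distributions give only an upper bound. We also deduce that commuting matrices with the same spectral distributions as given Hermitian matrices can reach half the upper spectral tail of their sum.

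\medskip
\noindent\textbf{Key-words}: Risk aggregation; Dependence uncertainty; $\Lambda$-quantiles; Extremal distributions; Stochastic dominance; Dual bounds; Thompson--Freede inequalities.
\end{abstract}

\section{Introduction}\label{sec:1}

Risk aggregation under dependence uncertainty is one of the basic models of distributionally robust optimization. The losses $X_1,\dots,X_n$ have known distributions $\mathbf F=(F_1,\dots,F_n)$, and nothing is assumed about their dependence. The uncertainty set for the total loss $S=X_1+\dots+X_n$ is the aggregation set
$$
\D=\{\text{cdf of } X_1+\dots+X_n:\ X_i\sim F_i,\ i=1,\dots,n\};
$$
see \cite{EPR13} and \cite{BJW14}.

Most results on this set concern one threshold at a time, that is, the extremal distribution $F^-_{\D}(x)=\inf_{G\in\D}G(x)$. It was found for $n=2$ by \cite{M81} and \cite{R82}. For $n\ge3$, the general tools are the dual bound of \cite{EP06} and the convolution bound of \cite{BLLW25}. These are sharp when the marginal tails have densities that are monotone in the same direction; see also \cite{WPY13}, \cite{WW16} and \cite{JHW16}. Further bounds for averaged quantiles are given by \cite{LLT25}. Much less is known about entire distributions in $\D$. Convex order describes the set in the limit $n\to\infty$ for identical integrable marginals \citep{MW15}, and exactly for $n\ge3$ standard uniform marginals \citep{MWW19}. The case of two uniform marginals is already more involved; see \cite{CK26}.

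The $\Lambda$-quantiles of \cite{FMP14} and \cite{BP22} require one to consider all thresholds together. For $\Lambda:\R\to[0,1]$, the left and right $\Lambda$-quantiles of $G$ are
$$
q_\Lambda^-(G)=\inf\{x\in\R: G(x)\ge\Lambda(x)\},\qquad q_\Lambda^+(G)=\inf\{x\in\R: G(x)>\Lambda(x)\};
$$
see \cite{BL26} for their general theory. Thus $q_\Lambda^+(G)\ge z$ means that one distribution $G$ satisfies $G(x)\le\Lambda(x)$ for every $x<z$. \cite{HL24} showed that several robust $\Lambda$-quantiles are the $\Lambda$-quantiles of extremal distributions, and computed them over $\D$ for monotone tail densities. For the worst cases of $q_\Lambda^-$ and $q_\Lambda^+$, their identity needs a decreasing $\Lambda$. Their Example 2 shows that it can fail for increasing $\Lambda$, which is the case in which larger losses are tolerated with smaller probability.

Over $\D$ this failure can be large. For $n$ Bernoulli losses with mean $1/n$, the largest value of $\p(S>j)$ is $1/(j+1)$ for $j=0,\dots,n-1$. Under any single coupling, however, these $n$ probabilities add up to $1$. Hence every coupling falls short of the extremal tail by a factor of at least $\log n$ at some threshold.

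Our aim is to describe, for arbitrary marginals, the tails that a single coupling can reach or exceed. We obtain a description that is accurate up to a factor of two in probability, with no change in the thresholds. To our knowledge, no description with an error independent of both the marginals and $n$ was previously available.

In Section \ref{sec:2}, we introduce the staircase inequalities. Each compares an insurance contract on $S$, made of several layers, with contracts of the same kind on the individual losses. The inequalities with one layer are those behind the dual bound.

Section \ref{sec:3} contains the main result, Theorem \ref{th:main}. If a decreasing right-continuous function $T:\R\to[0,1]$ satisfies the staircase inequalities, then some coupling has $\p(S>x)\ge T(x)/2$ for all $x$. No density, moment or support condition is needed, and $1/2$ is optimal for each $n\ge3$. For identical marginals, one layer suffices. For different marginals, one layer does not give any constant independent of $n$. Theorem \ref{th:k} improves the constant to $k/(k+1)$, under modified inequalities, when each marginal occurs at least $k$ times.

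In Section \ref{sec:4}, we derive two-sided bounds on worst-case $\Lambda$-quantiles for right-continuous $\Lambda$. The factor two can be replaced by one tending to $1$ as $n\to\infty$ if the losses have a fixed common distribution with an unbounded, integrable upper tail and $\Lambda$ is bounded away from $1$. We also show that the staircase inequalities hold for spectra of Hermitian matrices, where they follow from the inequalities of \cite{TF71}. Section \ref{sec:5} concludes.

Several ideas in our proof come from other fields. The rounding step is the standard one for the multiple-choice knapsack problem \citep{SZ79}, combined with a cap on the largest item as in \cite{LST90}. A factor $1/2$ at a single threshold is familiar from bin covering \citep{AJKL84}. The treatment of all thresholds extends Stechkin's lemma, which says that a modulus of continuity lies within a factor of two of a concave function; see \citet[Chapter 2]{DL93}. The closest earlier theorem known to us is that of \cite{KS08}. It describes, up to an arbitrarily small error, convex combinations of functions whose decreasing rearrangements lie below a given one. There the number of summands is free and they share one bound, whereas here $n$ is fixed and the marginals may differ.

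\section{Notation and preliminaries}\label{sec:2}

All random variables are defined on an atomless probability space. Monotonicity is meant in the weak sense. We write $\overline F=1-F$, $x_+=\max(x,0)$, and $|A|$ for the Lebesgue measure of a set $A$. We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

\begin{definition}
A \emph{tail function} is a decreasing right-continuous function $T:\R\to[0,1]$. It is \emph{achievable} for $\mathbf F$ if there exists $G\in\D$ such that $\overline G(x)\ge T(x)$ for all $x\in\R$.
\end{definition}

The distribution $G$ may not depend on $x$. This distinguishes achievability from the attainability of \cite{HL24}.

\begin{definition}
A \emph{staircase} consists of a number $H>0$ and increasing right-continuous functions $d_1,\dots,d_n:[0,H)\to\R$, each taking finitely many values. We write $d=d_1+\dots+d_n$. The maximal intervals on which all $d_i$ are constant are the \emph{layers} of the staircase. For a real number $k\ge1$, a tail function $T$ is \emph{$k$-admissible} for $\mathbf F$ if every staircase satisfies
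\begin{equation}\label{eq:stair}
k\int_0^H T(kt+d(t))\,\d t\le\sum_{i=1}^n\int_0^H\overline F_i(t+d_i(t))\,\d t.
\end{equation}
For $k=1$, we call \eqref{eq:stair} the \emph{staircase inequalities} and say that $T$ is \emph{admissible}.
\end{definition}

The main case is $k=1$. For a single layer, with $H=h$, $d_i=r_i$ and $r=\sum_i r_i$, the staircase inequality reads
\begin{equation}\label{eq:layer}
\int_r^{r+h}T(x)\,\d x\le\sum_{i=1}^n\int_{r_i}^{r_i+h}\overline F_i(x)\,\d x.
\end{equation}
Taking $h=x-r$ gives the dual bound
\begin{equation}\label{eq:dual}
T(x)\le D_{\mathbf F}(x):=\inf_{r_1+\dots+r_n=r<x}\ \frac1{x-r}\sum_{i=1}^n\int_{r_i}^{r_i+x-r}\overline F_i(y)\,\d y.
\end{equation}

With a staircase we associate the payoff functions
\begin{equation}\label{eq:payoff}
f(x)=|\{t\in[0,H):t+d(t)<x\}|,\qquad f_i(x)=|\{t\in[0,H):t+d_i(t)<x\}|.
\end{equation}
They are nonnegative, increasing and $1$-Lipschitz. The right-hand side of \eqref{eq:stair} equals $\sum_i\E[f_i(X_i)]$.

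\begin{lemma}\label{lem:nec}
If $f_i(x_i)<f(y)$ for all $i$, then
\begin{equation}\label{eq:compare}
f(y)-\sum_{i=1}^n f_i(x_i)\le y-\sum_{i=1}^n x_i.
\end{equation}
Consequently, $f(\sum_i x_i)\le\sum_i f_i(x_i)$ for all $x_1,\dots,x_n\in\R$, and every achievable tail function is admissible.
\end{lemma}
\begin{proof}
Let $u=f(y)$ and $u_i=f_i(x_i)$, so that $u_i<u\le H$. We have $t+d(t)<y$ for $t<u$, and hence $y\ge u+d(u-)$. We also have $t+d_i(t)\ge x_i$ for $t>u_i$, and hence $x_i\le u_i+d_i(u_i)\le u_i+d_i(u-)$. Subtracting gives \eqref{eq:compare}.

Now let $y=\sum_i x_i$. Either some $f_i(x_i)$ is at least $f(y)$, or \eqref{eq:compare} applies. In both cases $f(y)\le\sum_i f_i(x_i)$. If $\p(S>x)\ge T(x)$ for all $x$, it follows that
$$
\int_0^H T(t+d(t))\,\d t\le\E[f(S)]\le\sum_{i=1}^n\E[f_i(X_i)].\qedhere
$$
\end{proof}

When checking \eqref{eq:stair}, one may always shorten the staircase by removing those $t$ for which $T(kt+d(t))=0$. The next lemma gives two further reductions.

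\begin{lemma}\label{lem:reduce}
Let $T$ be a tail function and $k\ge1$.
\begin{enumerate}[(i)]
\item If $T$ takes at most $J$ positive values, it suffices to check \eqref{eq:stair} for staircases with at most $J$ layers.
\item If all $F_i$ are supported in $[0,\infty)$ and $kT\le1$, it suffices to check \eqref{eq:stair} for staircases with all $d_i\ge0$. This reduction is also valid within the class of one-layer staircases.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) After shortening, the level sets of $t\mapsto T(kt+d(t))$ are at most $J$ intervals $[u,v)$. On each of them, replace every $d_i$ by the constant $d_i(v-)$. For $t\in[u,v)$ and $t'<v$ close to $v$, we have $kt+d(t)\le kt+d(v-)\le kt'+d(t')$. Hence the left-hand side of \eqref{eq:stair} is unchanged, and the right-hand side does not increase.

(ii) Suppose that $d_i(0)<0$, and let $\delta=f_i(0)$. If $\delta=H$, the $i$-th term on the right equals $H$, and \eqref{eq:stair} holds. Otherwise, define a staircase on $[0,H-\delta)$ by $\tilde d_i(t)=\delta+d_i(t+\delta)$ and $\tilde d_j(t)=d_j(t)$ for $j\ne i$. Then $\tilde d_i\ge0$ and $kt+\tilde d(t)\le k(t+\delta)+d(t+\delta)$. Passing to the new staircase therefore lowers the left-hand side by at most $\delta$ and the right-hand side by at least $\delta$. So the new inequality implies the old one. Repeat this for each $i$. A single layer remains a single layer.
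\end{proof}

\section{Achievable tails}\label{sec:3}

Our main result is the following converse to Lemma \ref{lem:nec}.

\begin{theorem}\label{th:main}
Let $F_1,\dots,F_n$ be arbitrary distributions on $\R$, and let $T$ be a tail function.
\begin{enumerate}[(i)]
\item If $T$ is achievable, then it is admissible. If $T$ is admissible, then $T/2$ is achievable.
\item If $F_1=\dots=F_n=F$, then (i) remains true with admissibility replaced by
\begin{equation}\label{eq:hom}
\int_{na}^{na+h}T(x)\,\d x\le n\int_a^{a+h}\overline F(x)\,\d x\qquad\text{for all }a\in\R,\ h>0.
\end{equation}
\item For every $n\ge3$, the constant $1/2$ cannot be increased in (i) or in (ii).
\end{enumerate}
\end{theorem}

We deduce Theorem \ref{th:main} from the next result, in which $k=1$ is always allowed.

\begin{theorem}\label{th:k}
Let $k\ge1$ be a real number such that each distribution in the list $F_1,\dots,F_n$ occurs at least $k$ times, and let $T$ be a tail function. Then $\frac k{k+1}T$ is achievable in each of the following cases:
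\begin{enumerate}[(i)]
\item $T$ is $k$-admissible;
\item $F_1=\dots=F_n=F$ and
\begin{equation}\label{eq:homk}
\int_{na}^{na+kh}T(x)\,\d x\le n\int_a^{a+h}\overline F(x)\,\d x\qquad\text{for all }a\in\R,\ h>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c=k/(k+1)$. Note that \eqref{eq:homk} is \eqref{eq:stair} for the one-layer staircases with $d_1=\dots=d_n=a$. Steps 1 and 2 reduce the theorem to a statement about inequalities of the form $g(\sum_i x_i)\le\sum_i\psi_i(x_i)$. Steps 3 to 5 dominate each such inequality by a mixture of the inequalities in the hypothesis, at the cost of multiplying $\psi_i$ by $1+1/k$.

\medskip\noindent\emph{Step 1: Reduction to finite supports.}
For an integer $m\ge1$, round $X_i\sim F_i$ up to the nearest multiple of $1/m$ and then project it onto $[-m,m]$. Let $F_i^m$ be the resulting distribution. Put $\eta_i=\overline F_i(m)$, $\eta=\sum_i\eta_i$ and $T^m=(T-\eta)_+$. Then $\overline{F_i^m}\ge(\overline F_i-\eta_i)_+$.

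Take a staircase covered by the hypothesis, and let $[0,H')$ be the set of $t$ with $T(kt+d(t))>\eta$. Applying the hypothesis on $[0,H')$ and using $k\ge1$, we get
\begin{align*}
k\int_0^H T^m(kt+d(t))\,\d t&\le\sum_{i=1}^n\int_0^{H'}\big(\overline F_i(t+d_i(t))-\eta_i\big)\,\d t\\
&\le\sum_{i=1}^n\int_0^H\overline{F_i^m}(t+d_i(t))\,\d t.
\end{align*}
So $T^m$ and $(F_1^m,\dots,F_n^m)$ satisfy the same hypothesis.

Suppose that the theorem holds for finite supports. Then there are random vectors with marginals $F_i^m$ whose sums satisfy $\p(S^m>x)\ge cT^m(x)$ for all $x$. Since $F_i^m\to F_i$ weakly, a subsequence converges in law to a vector with marginals $F_i$ and sum $S$. Along this subsequence, for $y>x$,
$$
\p(S>x)\ge\p(S\ge y)\ge\limsup_m\p(S^m\ge y)\ge cT(y).
$$
Letting $y\downarrow x$ shows that $cT$ is achievable. From now on, each $F_i$ has a finite support $\Gamma_i$.

\medskip\noindent\emph{Step 2: Duality.}
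Let $\Gamma=\Gamma_1+\dots+\Gamma_n$, $s_0=\min\Gamma$ and $s_1=\max\Gamma$. The one-layer staircases with $d_i=\max\Gamma_i$ and right-continuity give $T(s_1)=0$. Hence there is a random variable $Y$ with values in $[s_0,s_1]$ such that $\p(Y>x)=T(x)$ for $x\ge s_0$.

It suffices to find a coupling with $\p(S>s)\ge cT(s)$ for $s\in\Gamma$. The vectors $(\p(S>s))_{s\in\Gamma}$ form a compact convex set. By separation, it therefore suffices to prove
\begin{equation}\label{eq:goal0}
c\,\E[g(Y)]\le V:=\max\{\E[g(S)]:X_i\sim F_i,\ i=1,\dots,n\}
\end{equation}
for every function $g(x)=\sum_{s\in\Gamma}w_s\id_{\{x>s\}}$ with $w_s\ge0$.

By linear programming duality, there are functions $\psi_i:\Gamma_i\to\R$ with $\sum_i\E[\psi_i(X_i)]=V$ and
\begin{equation}\label{eq:feasible}
g(x_1+\dots+x_n)\le\psi_1(x_1)+\dots+\psi_n(x_n),\qquad x_i\in\Gamma_i.
\end{equation}
Averaging over the permutations that preserve $\mathbf F$, we may assume that $\psi_i=\psi_j$ whenever $F_i=F_j$. Since $g$ is increasing, replacing $\psi_i(x)$ by $\min\{\psi_i(x'):x'\in\Gamma_i,\ x'\ge x\}$ preserves \eqref{eq:feasible} and optimality. So we may assume that each $\psi_i$ is increasing.

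The number $v_0=\sum_i\min\psi_i$ is nonnegative because $g\ge0$. We now replace $\psi_i$ by $\psi_i-\min\psi_i$ and $g$ by $g-v_0$. Then $g$ is still increasing, \eqref{eq:feasible} holds, and $\min\psi_i=0$. As $v_0\ge0$, inequality \eqref{eq:goal0} follows once we prove, for the new functions, that
\begin{equation}\label{eq:goal}
\E[g(Y)]\le\Big(1+\frac1k\Big)\sum_{i=1}^n\E[\psi_i(X_i)].
\end{equation}

\medskip\noindent\emph{Step 3: A majorant of $g$.}
Let $\Sigma=\bigcup_i\psi_i(\Gamma_i)$, a finite subset of $[0,\infty)$ containing $0$. For $\sigma\in\Sigma$, the set $\Gamma_i^\sigma=\{x\in\Gamma_i:\psi_i(x)\le\sigma\}$ is a nonempty initial segment of $\Gamma_i$. For $\theta\ge0$, put
$$
M_i(\theta,\sigma)=\max_{x\in\Gamma_i^\sigma}\,(\theta x-\psi_i(x)).
$$
Let $\xi_i(\theta,\sigma)$ be the largest maximizer, and let $\xi=\sum_i\xi_i$. The function $M_i(\cdot,\sigma)$ is convex and piecewise linear, vanishes at $0$, and has right derivative $\xi_i(\cdot,\sigma)$. Thus $\xi_i(\cdot,\sigma)$ is an increasing right-continuous step function, and for $x\in\Gamma_i^\sigma$,
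\begin{equation}\label{eq:P1}
\int_0^\infty(x-\xi_i(\theta,\sigma))_+\,\d\theta=\sup_{\theta\ge0}\,(\theta x-M_i(\theta,\sigma))\le\psi_i(x).
\end{equation}

Let $\sigma\le\tau$ be in $\Sigma$. If the largest maximizer over $\Gamma_i^\tau$ lies in $\Gamma_i^\sigma$, then it is also the largest maximizer there. Hence
\begin{equation}\label{eq:P2}
\xi_i(\theta,\tau)=\xi_i(\theta,\sigma)\quad\text{or}\quad\xi_i(\theta,\tau)>\max\Gamma_i^\sigma.
\end{equation}
In particular, each $\xi_i$ is increasing in its second argument. As at least $k$ indices share the function $\xi_i$, we obtain
\begin{equation}\label{eq:P3}
0\le\xi_i(\theta,\tau)-\xi_i(\theta,\sigma)\le\frac1k\big(\xi(\theta,\tau)-\xi(\theta,\sigma)\big).
\end{equation}

For $L\in(0,\infty]$ and $s\in\R$, define
$$
\phi_\sigma^L(s)=\int_0^L(s-\xi(\theta,\sigma))_+\,\d\theta,\qquad g_L(s)=\min_{\sigma\in\Sigma}\big(\sigma+\phi_\sigma^L(s)\big).
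$$
We claim that $g\le g_\infty$. Fix $s$ and $\sigma$ with $\phi_\sigma^\infty(s)<\infty$. Then there is a smallest $\theta_0\ge0$ with $\xi(\theta_0,\sigma)\ge s$. If $\theta_0=0$, then \eqref{eq:feasible} gives $g(s)\le\sum_i\psi_i(\xi_i(0,\sigma))=0$.

If $\theta_0>0$, then $\xi(\theta_0-,\sigma)<s$, and both $\xi_i(\theta_0-,\sigma)$ and $\xi_i(\theta_0,\sigma)$ are maximizers at $\theta_0$. Move the coordinates from the former values to the latter, one at a time. This gives two vectors of maximizers, $(x_i')$ and $(x_i)$, which differ in one coordinate and satisfy $\sum_i x_i'<s\le\sum_i x_i$. We have
$$
\sum_{i=1}^n\psi_i(x_i')=\theta_0\sum_{i=1}^n x_i'-\sum_{i=1}^n M_i(\theta_0,\sigma)\le\int_0^{\theta_0}(s-\xi(\theta,\sigma))\,\d\theta\le\phi_\sigma^\infty(s).
$$
Changing one coordinate adds at most $\sigma$. Hence $g(s)\le\sum_i\psi_i(x_i)\le\sigma+\phi_\sigma^\infty(s)$, which proves the claim.

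Since $\Sigma$ is finite, $g_L\uparrow g_\infty$ as $L\to\infty$. By monotone convergence, it suffices to prove \eqref{eq:goal} with $g_L$ in place of $g$ for each finite $L$. We fix such an $L$ and write $\phi_\sigma=\phi_\sigma^L$.

\medskip\noindent\emph{Step 4: The level sets of the slope.}
The function $g_L$ is continuous and piecewise linear with finitely many pieces. Its slopes lie in $[0,L]$, and it vanishes on $(-\infty,s_0]$. In this step, primes on functions denote right derivatives. We have
\begin{equation}\label{eq:slope}
\begin{split}
\phi_\sigma'(s)&=|\{\theta\in[0,L):\xi(\theta,\sigma)\le s\}|,\\
\phi_\sigma'(s-)&=|\{\theta\in[0,L):\xi(\theta,\sigma)<s\}|.
\end{split}
\end{equation}
For $\theta\in[0,L)$, let $E_\theta=\{s<s_1:g_L'(s)>\theta\}\subseteq[s_0,s_1)$. By Fubini's theorem,
\begin{equation}\label{eq:slice}
\E[g_L(Y)]=\int_{s_0}^{s_1}g_L'(s)T(s)\,\d s=\int_0^L\int_{E_\theta}T(s)\,\d s\,\d\theta.
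\end{equation}
We need two facts about these sets.

First, fix $\theta$ and write $E_\theta=\bigcup_{j=1}^J[r_j,r_j+h_j)$, where $h_j>0$ and $r_j+h_j<r_{j+1}$. Then there are $\tau_1<\dots<\tau_J$ in $\Sigma$ such that
\begin{equation}\label{eq:ends}
r_j=\xi(\theta,\tau_j),\qquad j=1,\dots,J.
\end{equation}
Indeed, choose $\tau_j$ attaining the minimum in $g_L(r_j)$. The function $\tau_j+\phi_{\tau_j}$ touches $g_L$ from above at $r_j$, so
$$
\phi_{\tau_j}'(r_j-)\le g_L'(r_j-)\le\theta<g_L'(r_j)\le\phi_{\tau_j}'(r_j).
$$
By \eqref{eq:slope}, the inequalities on the right give $\xi(\theta,\tau_j)\le r_j$. If $\xi(\theta,\tau_j)<r_j$, the same would hold slightly beyond $\theta$, which contradicts the inequalities on the left. This proves \eqref{eq:ends}. The $\tau_j$ increase strictly because the $r_j$ do.

Second, put $R(\theta,\sigma)=|E_\theta\cap(-\infty,\xi(\theta,\sigma))|$. Then
\begin{equation}\label{eq:area}
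\int_0^L R(\theta,\sigma)\,\d\theta\le\sigma,\qquad\sigma\in\Sigma.
\end{equation}
To see this, note that $s\in E_\theta$ and $s<\xi(\theta,\sigma)$ together imply $\phi_\sigma'(s)\le\theta<g_L'(s)$. So the left-hand side of \eqref{eq:area} is at most $\int_\R(g_L'(s)-\phi_\sigma'(s))_+\,\d s$. Both $\phi_\tau$ and $\phi_\tau'$ decrease in $\tau$. Hence the function
$$
u=\min_{\tau\in\Sigma,\ \tau\le\sigma}(\tau+\phi_\tau-\phi_\sigma)
$$
is increasing and takes values in $[0,\sigma]$. Consider an interval on which $g_L=\tau+\phi_\tau$ for a fixed $\tau$. If $\tau>\sigma$, then $g_L'\le\phi_\sigma'$ in its interior. If $\tau\le\sigma$, then $g_L-\phi_\sigma=u$ there. Thus $(g_L'-\phi_\sigma')_+\le u'$ almost everywhere, and \eqref{eq:area} follows.

\medskip\noindent\emph{Step 5: Applying the hypothesis to each level set.}
For $x\in\Gamma_i$, define
$$
\beta_i(\theta,x)=\frac1kR(\theta,\psi_i(x))+\big(x-\xi_i(\theta,\psi_i(x))\big)_+.
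$$
By \eqref{eq:P1} and \eqref{eq:area}, we have $\int_0^L\beta_i(\theta,x)\,\d\theta\le(1+1/k)\psi_i(x)$. In view of \eqref{eq:slice}, it remains to show that
\begin{equation}\label{eq:last}
\int_{E_\theta}T(s)\,\d s\le\sum_{i=1}^n\E[\beta_i(\theta,X_i)],\qquad\theta\in[0,L).
\end{equation}
Fix $\theta$ with $E_\theta\ne\emptyset$. With the notation of \eqref{eq:ends}, put $r_{ij}=\xi_i(\theta,\tau_j)$. These numbers increase in $j$, and $\sum_i r_{ij}=r_j$.

\smallskip
Case (i). Let $H_0=0$ and $H_j=(h_1+\dots+h_j)/k$. Define $d_i=d_{ij}$ on $[H_{j-1},H_j)$, where
$$
d_{i1}=r_{i1},\qquad d_{i,j+1}=d_{ij}+\Big(1-\frac{h_j}{r_{j+1}-r_j}\Big)(r_{i,j+1}-r_{ij}).
$$
This is a staircase on $[0,H_J)$, since $h_j<r_{j+1}-r_j$. By \eqref{eq:P3}, we have $r_{i,j+1}-r_{ij}\le(r_{j+1}-r_j)/k$. Induction on $j$ then gives
$$
kH_{j-1}+\sum_{i=1}^n d_{ij}=r_j\qquad\text{and}\qquad H_{j-1}+d_{ij}\ge r_{ij}.
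$$
The equality shows that the left-hand side of \eqref{eq:stair} is $\int_{E_\theta}T(s)\,\d s$. The inequality shows that $t+d_i(t)$ runs through intervals $I_{ij}\subseteq[r_{ij},\infty)$ of length $h_j/k$. For fixed $i$, these intervals are disjoint, and $f_i(x)=\sum_j|I_{ij}\cap(-\infty,x)|$.

Fix $x\in\Gamma_i$, and let $\sigma=\psi_i(x)$, $\zeta_i=\xi_i(\theta,\sigma)$ and $\zeta=\xi(\theta,\sigma)$. By \eqref{eq:P3}, we have $(\zeta_i-r_{ij})_+\le(\zeta-r_j)_+/k$. Therefore
$$
\sum_{j=1}^J|I_{ij}\cap(-\infty,\zeta_i)|\le\frac1k\sum_{j=1}^J\min\{h_j,(\zeta-r_j)_+\}=\frac1kR(\theta,\sigma).
$$
By disjointness, the parts of the intervals $I_{ij}$ in $[\zeta_i,x)$ have total length at most $(x-\zeta_i)_+$. Hence $f_i(x)\le\beta_i(\theta,x)$, and \eqref{eq:stair} gives \eqref{eq:last}.

\smallskip
Case (ii). Now all $\xi_i$ equal $\xi/n$. Apply \eqref{eq:homk} with $a=r_j/n$ and $h=h_j/k$, and sum over $j$. This gives
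$$
\int_{E_\theta}T(s)\,\d s\le n\,\E\Big[\sum_{j=1}^J\ell_j(X_1)\Big],\qquad\ell_j(x)=\min\{(x-r_j/n)_+,\,h_j/k\}.
$$
Fix $x\in\Gamma_1$, and let $\sigma=\psi_1(x)$ and $\zeta=\xi(\theta,\sigma)$. If $r_j>\zeta$, then $\tau_j>\sigma$, and \eqref{eq:P2} gives $r_j/n>\max\Gamma_1^\sigma\ge x$. Thus $\ell_j(x)=0$. If $r_j+h_j\le\zeta$, we use $\ell_j(x)\le h_j/k$. At most one index satisfies $r_j\le\zeta<r_j+h_j$. For that index, since $k\le n$,
$$
\ell_j(x)\le(x-\zeta/n)_++(\zeta-r_j)/k.
$$
Adding these estimates gives $\sum_j\ell_j(x)\le\beta_1(\theta,x)$, which proves \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Parts (i) and (ii) follow from Lemma \ref{lem:nec} and Theorem \ref{th:k} with $k=1$.

For (iii), let all $F_i$ be Bernoulli with mean $1/n$. Take $\epsilon\in(0,1/9)$, let $Y$ be uniform on $\{\epsilon,1+\epsilon,2+\epsilon\}$, and put
$$
T(x)=\frac{\p(Y>x)}{1+3\sqrt\epsilon}.
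$$
We show that $T$ is admissible, so that it also satisfies \eqref{eq:hom}. By Lemma \ref{lem:reduce}(ii), we may take a staircase with all $d_i\ge0$. Then $f_i(0)=0$. Let $u_i=f_i(1)$, labelled so that $u_1\le\dots\le u_n$. The right-hand side of \eqref{eq:stair} is $\frac1n\sum_i u_i\ge(u_1+u_2+u_3)/3$. It therefore suffices to show that
\begin{equation}\label{eq:sharp}
f(\epsilon)+f(1+\epsilon)+f(2+\epsilon)\le(1+3\sqrt\epsilon)(u_1+u_2+u_3).
\end{equation}
Lemma \ref{lem:nec} gives $f(0)=0$, $f(1)\le u_1$ and $f(2)\le u_1+u_2$. As $f$ is $1$-Lipschitz, the left-hand side of \eqref{eq:sharp} is at most $u_1+u_2+u_3+3\epsilon$. This proves \eqref{eq:sharp} if $u_3\ge\sqrt\epsilon$.

Suppose that $u_3<\sqrt\epsilon$, and let $j\in\{1,2,3\}$ and $t\in(u_j,H)$. For $i\le j$ we have $d_i(t)\ge d_i(u_i)\ge1-u_i$. Hence $t+d(t)\ge j-2\sqrt\epsilon\ge j-1+\epsilon$. This gives $f(j-1+\epsilon)\le u_j$, and \eqref{eq:sharp} follows again.

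Finally, if $cT$ is achievable, then the corresponding sum satisfies
$$
1=\E[S]\ge\sum_{j=0}^2\p(S>j)\ge\frac{2c}{1+3\sqrt\epsilon}.
$$
Letting $\epsilon\downarrow0$ excludes every constant $c>1/2$.
\end{proof}

For integer $k$, the constant in Theorem \ref{th:k} is the best one that does not depend on $n$.

\begin{example}
Let $k$ be a positive integer, let $k<z<n$, and let all $F_i$ be Bernoulli with mean $1/n$. Put $T=p\id_{(-\infty,z)}$ with $p=(n-z)/(nz)\le1/k$. By Lemma \ref{lem:reduce}(ii) and shortening, we need only consider staircases with $d_i\ge0$ and $kH+d(H-)\le z$. For these, the right-hand side of \eqref{eq:stair} is at least
$$
\frac1n\sum_{i=1}^n\min\{H,(1-d_i(H-))_+\}\ge\min(H,1)\,\frac{n-z}n=pz\min(H,1)\ge kpH.
$$
Thus $T$ is $k$-admissible. Markov's inequality gives $\p(S>k)\le1/(k+1)$. So $cT$ can be achievable only if $c\le nz/((n-z)(k+1))$. This bound tends to $k/(k+1)$ as $n\to\infty$ and $z\downarrow k$.
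\end{example}

Theorem \ref{th:main}(ii) might suggest that one layer is always enough. For different marginals this is false, even if $1/2$ is replaced by another positive constant independent of $n$.

\begin{example}\label{ex:many}
Let $K\ge8$ be an integer. Put $y_0=0$, and let $y_j=K^{2j}$ and $b_j=K^{2j+1}$ for $j=1,\dots,K$. The portfolio contains $N=2y_K$ Bernoulli losses with mean $1/N$. It also contains losses $Z_1,\dots,Z_K$, where $Z_j$ equals $b_j$ with probability $1/b_j$ and is $0$ otherwise. Let $T=1/(4y_j)$ on $[y_{j-1},y_j)$, with $T=1/(4y_1)$ on $(-\infty,0)$ and $T=0$ on $[y_K,\infty)$.

We first check that $T$ satisfies every inequality \eqref{eq:layer}. We may assume that all $r_i\ge0$ and $r+h\le y_K$. The Bernoulli losses contribute at least $\min(h,1)(N-r)/N\ge\min(h,1)/2$ to the right-hand side. This suffices if $h\le1$.

Let $h>1$, and suppose that $[r,r+h)$ meets the intervals $[y_{m-1},y_m)$ with $j\le m\le l$ and no others. The left-hand side is at most $(l-j+1)/4$. For $j\le m\le l-2$ we have $r\le b_m/2$ and $r+h\ge b_m$, so $Z_m$ contributes at least $1/2$. The right-hand side is therefore at least $\max(1,l-j)/2\ge(l-j+1)/4$.

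Now suppose that $cT$ is achievable, and let $W$ be the sum of the Bernoulli losses. We have $\sum_{m<j}Z_m\le y_j/4$ and $\sum_{m\ge j}\p(Z_m>0)\le2/(Ky_j)$. Hence
$$
\frac c{4y_j}\le\p(S>y_j/2)\le\frac2{Ky_j}+\p(W>y_j/4).
$$
The intervals $[y_j/8,y_j/4]$ are disjoint, so
$$
1=\E[W]\ge\sum_{j=1}^K\frac{y_j}8\,\p(W>y_j/4)\ge\frac{Kc}{32}-\frac14.
$$
Thus $c\le40/K$, which tends to $0$ as $K\to\infty$.
\end{example}

\section{Applications}\label{sec:4}

We apply the results of Section \ref{sec:3} to robust $\Lambda$-quantiles, first for arbitrary marginals and then for large homogeneous portfolios. The last application concerns matrices.

\subsection{Robust $\Lambda$-quantiles}\label{sec:4.1}

Let $\Lambda:\R\to[0,1]$ be right-continuous. For $z\in\R$, define
$$
T_{\Lambda,z}(x)=\sup_{x\le y<z}(1-\Lambda(y))\quad\text{if }x<z,\qquad T_{\Lambda,z}(x)=0\quad\text{if }x\ge z.
$$
This is a tail function, and it increases with $z$. Put
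$$
Q(\Lambda)=\sup\{z\in\R:T_{\Lambda,z}\text{ is admissible for }\mathbf F\}.
$$
For identical marginals, define $Q_0(\Lambda)$ in the same way, with \eqref{eq:hom} in place of admissibility. For $c\in(0,1]$, let $\Lambda_c=1-c(1-\Lambda)$. Passing from $\Lambda$ to $\Lambda_c$ multiplies each tolerated tail probability by $c$.

\begin{theorem}\label{th:Lambda}
Let $F_1,\dots,F_n$ be arbitrary, and let $\Lambda:\R\to[0,1]$ be right-continuous.
\begin{enumerate}[(i)]
\item We have
\begin{equation}\label{eq:sandwich}
\sup_{G\in\D}q_\Lambda^-(G)\le\sup_{G\in\D}q_\Lambda^+(G)\le Q(\Lambda)\le\sup_{G\in\D}q_{\Lambda_{1/2}}^+(G).
\end{equation}
If $\Lambda<1$ everywhere, then also $Q(\Lambda)\le\sup_{G\in\D}q_{\Lambda_c}^-(G)$ for every $c\in(0,1/2)$. For identical marginals, these statements also hold with $Q_0$ in place of $Q$.
\item If $\Lambda$ is increasing, then $Q(\Lambda)$ is the infimum of $H+d(H-)$ over all staircases with
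\begin{equation}\label{eq:violate}
\int_0^H\big(1-\Lambda(t+d(t))\big)\,\d t>\sum_{i=1}^n\int_0^H\overline F_i(t+d_i(t))\,\d t.
\end{equation}
If, in addition, $\Lambda$ takes at most $J$ values, then staircases with at most $J$ layers suffice.
\item If $\Lambda$ is increasing and $F_1=\dots=F_n=F$, then $Q_0(\Lambda)$ is the infimum of $na+h$ over all $a\in\R$ and $h>0$ with
$$
\int_{na}^{na+h}(1-\Lambda(x))\,\d x>n\int_a^{a+h}\overline F(x)\,\d x.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The inequality $q_\Lambda^+(G)\ge z$ says that $\overline G(y)\ge1-\Lambda(y)$ for all $y<z$. As $\overline G$ is decreasing, this is equivalent to $\overline G\ge T_{\Lambda,z}$. Hence
\begin{equation}\label{eq:link}
\sup_{G\in\D}q_\Lambda^+(G)=\sup\{z\in\R:T_{\Lambda,z}\text{ is achievable}\}.
\end{equation}
We have $T_{\Lambda_c,z}=cT_{\Lambda,z}$ and $q_\Lambda^-\le q_\Lambda^+$. Theorem \ref{th:main} now gives \eqref{eq:sandwich} and its version with $Q_0$. If $\Lambda<1$ and $c<1/2$, then $\Lambda_c>\Lambda_{1/2}$ everywhere, and so $q_{\Lambda_c}^-\ge q_{\Lambda_{1/2}}^+$.

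(ii) and (iii). For increasing $\Lambda$, we have $T_{\Lambda,z}=(1-\Lambda)\id_{(-\infty,z)}$. By shortening, this function fails to be admissible exactly when some staircase with $H+d(H-)\le z$ satisfies \eqref{eq:violate}. This gives the formula for $Q$, and the same argument gives the formula for $Q_0$. The bound on the number of layers follows from Lemma \ref{lem:reduce}(i).
\end{proof}

If $\Lambda\ge1/2$, we can also apply \eqref{eq:sandwich} to $2\Lambda-1$ and obtain
$$
Q(2\Lambda-1)\le\sup_{G\in\D}q_\Lambda^+(G)\le Q(\Lambda).
$$
For instance, the worst case for the two levels $99\%$ and $99.9\%$ is at most the value of $Q$ at those levels. It is at least the value of $Q$ at $98\%$ and $99.8\%$, with the same switching point.

The constant $1/2$ in \eqref{eq:sandwich} is optimal for each $n\ge3$. Indeed, take $\Lambda=1-T$ with the marginals and the function $T$ from the proof of Theorem \ref{th:main}(iii). Then $Q(\Lambda)=\infty$, while $q_{\Lambda_c}^+(G)\le2$ for every $G\in\D$ if $c>(1+3\sqrt\epsilon)/2$.

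By \eqref{eq:dual}, we always have $Q(\Lambda)\le\inf\{x:1-D_{\mathbf F}(x)>\Lambda(x)\}$. The right-hand side is the bound obtained from the explicit extremal distribution in Section 4.3 of \cite{HL24}, where that expression applies. The next example shows that the improvement can be arbitrarily large, even over the exact extremal distribution.

\begin{example}
Let all $F_i$ be Bernoulli with mean $1/n$. For $j=0,\dots,n-1$, Markov's inequality gives $\p(S>j)\le1/(j+1)$. Equality holds if, with probability $1/(j+1)$, a uniformly chosen set of $j+1$ losses occurs, and otherwise none does. Fix $\gamma\in(0,1)$ and let $\Lambda(x)=1-\gamma/(\lfloor x_+\rfloor+1)$. Then $q_\Lambda^+(F^-_{\D})=n$. On the other hand, Theorem \ref{th:Lambda}(iii) with $a=0$ and $h=e^{1/\gamma}$ gives $Q(\Lambda)\le Q_0(\Lambda)\le e^{1/\gamma}$ for every $n$.
\end{example}

\subsection{Large homogeneous portfolios}

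For a fixed common marginal, Theorem \ref{th:k} can remove the factor two as $n\to\infty$, uniformly in $\Lambda$.

\begin{proposition}
Suppose that $\overline F(x)>0$ for all $x$ and $\int_0^\infty\overline F(x)\,\d x<\infty$. Let $\delta\in(0,1)$. There are constants $c_n\to1$, depending only on $F$ and $\delta$, such that for $\mathbf F=(F,\dots,F)$ and every right-continuous $\Lambda:\R\to[0,1-\delta]$,
$$
\sup_{G\in\D}q_\Lambda^+(G)\le Q_0(\Lambda)\le\sup_{G\in\D}q_{\Lambda_{c_n}}^+(G).
$$
\end{proposition}
\begin{proof}
The first inequality is part of Theorem \ref{th:Lambda}. Let $\pi(x)=\int_x^\infty\overline F(y)\,\d y$ and $u=\pi(0)/\delta$. Suppose that $T=T_{\Lambda,z}$ satisfies \eqref{eq:hom}. If $z>0$, taking $a=0$ and $h=z$ gives $\delta z\le n\pi(0)$. Hence $z\le nu$ in all cases.

Take $v>u$ with $k=n\overline F(v)\ge1$, and put $\gamma=1-\pi(v)/\pi(u)$. We check that $\gamma T$ satisfies \eqref{eq:homk}. If $a\ge u$, the left-hand side is zero. If $a+h\le v$, it is at most $kh=nh\overline F(v)$, which is at most the right-hand side. If $a<u$ and $a+h>v$, then \eqref{eq:hom} gives
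$$
\gamma\int_{na}^{na+kh}T(x)\,\d x\le\gamma n\pi(a)\le n(\pi(a)-\pi(v))\le n\int_a^{a+h}\overline F(x)\,\d x.
$$
By Theorem \ref{th:k}(ii), $\frac{\gamma k}{k+1}T$ is achievable.

Choose $v=v_n\to\infty$ so slowly that $n\overline F(v_n)\to\infty$. For large $n$, put $c_n=\gamma k/(k+1)$, which tends to $1$. The second inequality then follows from \eqref{eq:link}. For the remaining $n$, take $c_n=1/2$.
\end{proof}

\subsection{Sums of Hermitian matrices}

For a Hermitian $m\times m$ matrix $A$, let $\lambda_1(A)\ge\dots\ge\lambda_m(A)$ be its eigenvalues. Its spectral distribution $F_A$ puts mass $1/m$ on each of them. \cite{TF71} proved that
\begin{equation}\label{eq:TF}
\sum_{j=1}^J\lambda_{j+\sum_i\delta_{ij}}\Big(\sum_{i=1}^n A_i\Big)\le\sum_{i=1}^n\sum_{j=1}^J\lambda_{j+\delta_{ij}}(A_i)
\end{equation}
for all integers $0\le\delta_{i1}\le\dots\le\delta_{iJ}$ with $J+\sum_i\delta_{iJ}\le m$. Their statement is for $n=2$, and the general case follows by induction. Combined with Theorem \ref{th:main}, these inequalities show that noncommutativity can gain at most a factor of two in the upper spectral tail of a sum.

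\begin{theorem}
Let $A_1,\dots,A_n$ be Hermitian $m\times m$ matrices with sum $A$. Then $\overline F_A$ is admissible for $(F_{A_1},\dots,F_{A_n})$. Consequently, there are real diagonal matrices $C_1,\dots,C_n$ of a common, possibly larger, size such that $F_{C_i}=F_{A_i}$ for all $i$ and
$$
\overline F_{C_1+\dots+C_n}(x)\ge\frac12\overline F_A(x)\qquad\text{for all }x\in\R.
$$
No constant larger than $1/2$ works for all $n$ and $m$.
\end{theorem}
\begin{proof}
Fix a staircase with payoff functions \eqref{eq:payoff}. We must show that
\begin{equation}\label{eq:trace}
\sum_{u=1}^m f(\lambda_u(A))\le\sum_{i=1}^n\sum_{p=1}^m f_i(\lambda_p(A_i)).
\end{equation}
Start with counters $p_1=\dots=p_n=1$, and go through $u=1,\dots,m$. If $f_i(\lambda_{p_i}(A_i))\ge f(\lambda_u(A))$ for some $i$, choose one such $i$ and increase $p_i$ by one. Call this a single step. Otherwise, increase all counters by one, and call this a joint step. At the start of step $u$, every counter is at most $u$, so the procedure is well defined.

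Let $\delta_{ij}$ be the number of single steps that increase $p_i$ before the $j$-th joint step. At the start of that joint step, $p_i=j+\delta_{ij}$ and $u=j+\sum_i\delta_{ij}$. By \eqref{eq:compare} and \eqref{eq:TF},
\begin{align*}
&\sum_{\text{joint steps}}\Big(f(\lambda_u(A))-\sum_{i=1}^n f_i(\lambda_{p_i}(A_i))\Big)\\
&\qquad\le\sum_{\text{joint steps}}\Big(\lambda_u(A)-\sum_{i=1}^n\lambda_{p_i}(A_i)\Big)\le0.
\end{align*}
In a single step, $f(\lambda_u(A))$ is bounded by the chosen term $f_i(\lambda_{p_i}(A_i))$. Each term on the right of \eqref{eq:trace} is nonnegative and is used at most once. This proves \eqref{eq:trace}.

By Theorem \ref{th:main}, $\overline F_A/2$ is achievable. The conditions on the joint probability mass function form a finite linear system with rational coefficients, so they have a rational solution. List each point of its support with multiplicity proportional to its probability. The $i$-th coordinates of this list form the diagonal of $C_i$.

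For the last claim, let $A_i$ be the orthogonal projections onto the lines through the $n$ vertices of a regular simplex centered at the origin of $\R^{n-1}$. Their sum is $n/(n-1)$ times the identity, so $\overline F_A(1)=1$. Each $F_{A_i}$ is Bernoulli with mean $1/(n-1)$. Hence every coupling has $\p(S>1)\le n/(2(n-1))$, which tends to $1/2$.
\end{proof}

\section{Conclusion}\label{sec:5}

Extremal distributions record what each threshold permits separately, whereas the worst-case left and right $\Lambda$-quantiles depend on what one coupling can do at all thresholds. For arbitrary marginals, the staircase inequalities answer the second question up to a factor of two in probability. This factor is optimal for these inequalities whenever $n\ge3$. For increasing right-continuous $\Lambda$, they give explicit two-sided bounds on the worst-case $\Lambda$-quantile, with two parameters for identical marginals.

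Our description concerns first-order stochastic dominance and does not decide exact membership in $\D$. The coupling is obtained by duality and compactness, so an explicit construction remains to be found. We have also not determined the best constant for $n=2$.

\end{document}
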